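\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CMN}{\C^{M\times N}}
\newcommand{\X}{\bm X}
\newcommand{\bS}{\bm S}
\newcommand{\E}{\bm E}
\newcommand{\U}{\bm U}
\newcommand{\V}{\bm V}
\newcommand{\Y}{\bm Y}
\newcommand{\Z}{\bm Z}
\newcommand{\D}{\bm D}
\newcommand{\G}{\bm G}
\newcommand{\GW}{\G^{\mathrm W}}
\newcommand{\GL}{\G^{\mathrm L}}
\newcommand{\GH}{\G^{\mathrm H}}
\newcommand{\vu}{\bm u}
\newcommand{\vv}{\bm v}
\newcommand{\vp}{\bm p}
\newcommand{\vq}{\bm q}
\newcommand{\w}{\bm w}
\newcommand{\dpsi}{\dot\psi}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
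\newcommand{\rip}[2]{\operatorname{Re}\langle #1,\,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Majorizing Huber-based low-rank regularizers\\ by averaging a scalar inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smooth low-rank regularizers can be built by applying a Huber potential to each
singular value of a matrix. Lobos, Salazar Cavazos, Nadakuditi and Fessler proved
that every such regularizer, convex or not, has two explicit quadratic majorizers.
Their proof uses a rearrangement inequality for traces and the differentiability
theory of singular value functions. Related proofs for reweighted least squares use
the concavity or a variational representation of a matrix function. We show that
none of these is needed. The theorem follows by averaging one scalar inequality
with the weights given by Parseval's identity, and the formula for the gradient
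follows from the resulting bound. The same averaging handles weighted regularizers
and shows that a smallest majorizer of this form does not exist in general. It also
gives a short proof of the harmonic-mean majorization of K\"ummerle, Masak and
St\"oger, extended to all convex Huber potentials.
\end{abstract}

\section{Introduction}

Low-rank models are often imposed on an inverse problem by solving%
\footnote{Matrices and vectors are set in bold, and $(\cdot)'$ is the Hermitian
transpose. We write $\|\cdot\|$ for the Euclidean norm, $\fro{\cdot}$ for the
Frobenius norm, and $\langle\bm A,\bm B\rangle=\tr(\bm A\bm B')$. Gradients are
taken with respect to the real part of this inner product. For $r$ numbers $a_k$,
$\diag(a_k)$ is the $M\times N$ matrix with these diagonal entries and zeros
elsewhere.}
\begin{equation}\label{e:reg}
\min_{\X\in\CMN} f(\X)+\beta R_\psi(\X),
\qquad
R_\psi(\X)\triangleq\sum_{k=1}^r\psi(\sigma_k(\X)),
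\end{equation}
where $f$ is a data term, $\beta>0$, $r=\min(M,N)$, and
$\sigma_1(\X)\ge\dots\ge\sigma_r(\X)$ are the singular values of $\X$.
Lobos, Salazar Cavazos, Nadakuditi and Fessler \cite{LSNF} studied the case in
which $\psi$ satisfies Huber's conditions, with dynamic MRI reconstruction as the
application. Their central result \cite[Thm.~3.1]{LSNF} gives quadratic functions
that lie above $R_\psi$ and touch it at a prescribed matrix $\bS$. These majorizers
determine the step sizes in their algorithm.

The proof in \cite[App.~B]{LSNF} first takes $\bS$ to be diagonal and expands the
majorizer entry by entry. It then bounds the trace of a product of Hermitian
matrices from below by a sum over oppositely ordered eigenvalues
\cite[Thm.~4.3.53]{HJ}, applies a scalar inequality, and returns to general $\bS$
by unitary invariance. The gradient of $R_\psi$ is taken from the work of Lewis and
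Sendov \cite{Lewis,LS}.

For particular potentials, majorizers of the same kind appeared earlier in
iteratively reweighted least squares \cite{FRW,MF,LLY,OJ}. There they are obtained
in two ways. One writes the regularizer as a minimum over weight matrices and solves
that matrix optimization problem, as in \cite{FRW}. The other uses the tangent-plane
inequality for a concave trace function of $\X\X'$ or $\X'\X$, as in
\cite{LLY,OJ}. K\"ummerle, Masak and St\"oger \cite{KMS} revisit both arguments for
the smoothed nuclear norm. The concavity argument is the shortest earlier route
that we know. Its brevity comes from quoting two facts about trace functions,
namely their concavity and the formula for their derivative, or from quoting Klein's
inequality, which combines them.

In this work we prove the theorem of \cite{LSNF} directly. We compare every singular
value of $\X$ with every singular value of $\bS$ by a scalar inequality, and we
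average these comparisons, using as weights the squared inner products of the
corresponding singular vectors. The average is exactly the desired majorization.
These weights are a classical device: they underlie the inequalities of Peierls and
Klein, and in particular the generalized Klein inequality
\cite[Prop.~3]{Petz}, \cite[Prop.~8.3.5]{Tropp}, of which our central step is an
instance. We claim no novelty for the device, and we carry out the step in full.
The simplification is that, once the device is applied to Huber's scalar inequality,
every other matrix result in the earlier proofs can be dropped.

Our contributions are these:
\begin{itemize}
\item We prove \cite[Thm.~3.1]{LSNF} in full, for complex matrices of any shape and
rank and for convex or non-convex potentials. The inequality uses only the singular
value decomposition (SVD) and Parseval's identity. Differentiability of $R_\psi$ is
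deduced from it.
\item We prove the weighted version, which is stated without proof in
\cite[App.~H]{LSNF}.
\item We answer negatively the question in \cite{LSNF} of whether a smallest
majorizer exists, and we reprove and extend the harmonic-mean majorization of
\cite{KMS}.
\end{itemize}

Section~\ref{s:huber} recalls the scalar inequality and Section~\ref{s:maj} states
the main theorem. Its proof is in Appendix~\ref{a:main}. Sections~\ref{s:weighted}
and~\ref{s:compare} give further uses of the method, on which that proof does not
depend. Section~\ref{s:dis} concludes.

\section{Huber potential functions}\label{s:huber}

Following \cite{Huber,LSNF}, we call $\psi:\R\to\R$ a \emph{Huber potential} if it is
even and differentiable, and its weighting function
$\omega(t)\triangleq\dpsi(t)/t$ is bounded, nonnegative and nonincreasing for $t>0$.
We set $\omega(0)\triangleq\lim_{t\downarrow0}\omega(t)$, so that
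$\dpsi(t)=t\,\omega(t)$ for all $t\ge0$. The function $\omega$ is continuous on
$[0,\infty)$, because it is monotone and a derivative cannot have a jump. Examples
are the convex hyperbola $\sqrt{1+t^2}$ and the non-convex Cauchy potential
$\frac12\log(1+t^2)$.

The following inequality is Huber's classical scalar majorizer \cite{Huber}, in the
form also used in \cite{LSNF}.

\begin{lemma}\label{l:scalar}
For all $s,t\ge0$,
\begin{equation}\label{e:scalar}
\psi(t)\le\psi(s)+\tfrac12\,\omega(s)\,(t^2-s^2).
\end{equation}
\end{lemma}

\begin{proof}
The function $t\mapsto\psi(t)-\frac12\omega(s)t^2$ has derivative
$t\,(\omega(t)-\omega(s))$, which is nonnegative on $[0,s]$ and nonpositive on
$[s,\infty)$. Its maximum is therefore at $t=s$.
\end{proof}

\section{Majorizers for Huber-based low-rank regularizers}\label{s:maj}

Fix $\bS\in\CMN$ and any SVD $\bS=\U\diag(s_k)\V'$, where $s_k=\sigma_k(\bS)$ and
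$\U,\V$ are unitary with columns $\vu_k,\vv_l$. Throughout, $\E\triangleq\X-\bS$.
For $\G\in\R^{M\times N}$, define
\begin{equation}\label{e:Q}
Q(\X;\bS,\G)\triangleq R_\psi(\bS)+\rip{\nabla R_\psi(\bS)}{\E}
+\frac12\sum_{k=1}^M\sum_{l=1}^N G_{kl}\,\bigl|[\U'\E\V]_{kl}\bigr|^2 .
\end{equation}
Clearly $Q(\bS;\bS,\G)=R_\psi(\bS)$. We call $Q(\cdot\,;\bS,\G)$ a \emph{majorizer}
if in addition $R_\psi(\X)\le Q(\X;\bS,\G)$ for every $\X\in\CMN$. The two choices
of $\G$ in \cite{LSNF} are
\[
G^{\mathrm W}_{kl}\triangleq
\begin{cases}
\omega(s_k), & M\le N\ \text{(wide case)},\\
\omega(s_l), & M\ge N\ \text{(tall case)},
\end{cases}
\qquad\qquad
G^{\mathrm L}_{kl}\triangleq\omega(0).
\]
When $M=N$, either case may be used.

The next theorem is \cite[Thm.~3.1]{LSNF}, together with the gradient formula that
gives \eqref{e:Q} its meaning.

\begin{theorem}[Majorizers for Huber-based low-rank regularizers]\label{t:main}
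Let $\psi$ be a Huber potential. Then $R_\psi$ is differentiable at every
$\bS\in\CMN$, with $\nabla R_\psi(\bS)=\U\diag(\dpsi(s_k))\V'$, and
\begin{equation}\label{e:main}
R_\psi(\X)\le Q(\X;\bS,\GW)\le Q(\X;\bS,\GL)
\qquad\text{for all }\X\in\CMN,
\end{equation}
with equality at $\X=\bS$. Moreover, with
$\bm\Lambda\triangleq\diag\bigl(\sqrt{\omega(s_k)}\bigr)$, the double sum in
\eqref{e:Q} equals
\begin{equation}\label{e:frob}
\begin{aligned}
&\fro{(\U\bm\Lambda\V)'\,\E}^2 &&\text{for $\GW$ in the wide case},\\
&\fro{\E\,(\U'\bm\Lambda\V')'}^2 &&\text{for $\GW$ in the tall case},\\
&\omega(0)\,\fro{\E}^2 &&\text{for $\GL$}.
\end{aligned}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{a:main}. Its only substantial step is
\eqref{e:average}, in which \eqref{e:scalar} is averaged over all pairs of singular
values.

\begin{remark}
The proof does not use the ordering of the singular values. It uses $\omega\ge0$
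only to form the square roots in $\bm\Lambda$. Hence \eqref{e:main} also holds for
descending potentials whose weighting function is bounded and nonincreasing.
\end{remark}

\section{Majorizers for weighted regularizers}\label{s:weighted}

For weights $0\le w_1\le\dots\le w_r$, let
$R_{\psi,\w}(\X)\triangleq\sum_k w_k\psi(\sigma_k(\X))$. This function need not be
differentiable at matrices with repeated singular values, so we write the linear
term of its majorizer using
$\D_{\w}\triangleq\U\diag(w_k\dpsi(s_k))\V'$.

\begin{theorem}[Majorizers for weighted regularizers]\label{t:weighted}
Let $\psi$ be a Huber potential and $M\le N$. For all $\X,\bS\in\CMN$,
\begin{equation}\label{e:weighted}
R_{\psi,\w}(\X)\le R_{\psi,\w}(\bS)+\rip{\D_{\w}}{\E}
+\frac12\sum_{k=1}^r w_k\,\omega(s_k)\,\|\E'\vu_k\|^2 ,
\end{equation}
and the same holds with $\omega(0)$ in place of $\omega(s_k)$. For $M\ge N$, both
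bounds hold with $\E\vv_k$ in place of $\E'\vu_k$. If $R_{\psi,\w}$ is
differentiable at $\bS$, then its gradient there is $\D_{\w}$.
\end{theorem}

These are the majorizers of \cite[App.~H]{LSNF}. Appendix~\ref{a:weighted} shows that
only the first equality in \eqref{e:average} has to be changed.

\section{Comparison of majorizers}\label{s:compare}

The final section of \cite{LSNF} asks whether $\GW$ can be improved, and whether some
choice of $\G$ gives a majorizer lying below all others of the form \eqref{e:Q}.
Both questions can be addressed by observing where \eqref{e:average} is an equality.

\begin{proposition}[Minimality of $\GW$]\label{p:minimal}
Let $\psi$ be a Huber potential, let $M\le N$, and let $\bS$ have rank $M$.

(i) If $Q(\cdot\,;\bS,\G)$ is a majorizer and
$Q(\cdot\,;\bS,\G)\le Q(\cdot\,;\bS,\GW)$, then $\G=\GW$.

(ii) If $\omega(s_1),\dots,\omega(s_M)$ are not all equal, then no majorizer of the
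form \eqref{e:Q} lies below all the others.
\end{proposition}

The proof is in Appendix~\ref{a:minimal}, and the tall case follows by transposition.

There are nevertheless useful majorizers that are not comparable with the one given
by $\GW$. K\"ummerle and Sigl \cite{KS} proposed the harmonic mean of the row and
column weights. K\"ummerle, Masak and St\"oger \cite[Thm.~1]{KMS} proved that it gives
a majorizer of the smoothed nuclear norm, for which $\omega(t)=1/\max(t,\varepsilon)$.
Their argument uses a Sylvester equation and iterated pinching. Averaging over the
left and right singular vectors together gives the following more general statement.

\begin{theorem}[Harmonic-mean majorizer]\label{t:harmonic}
Let $\psi$ be a convex, nonconstant Huber potential. Put $s_k=0$ for $k>r$, and let
$m_k\triangleq1/\omega(s_k)$ and $G^{\mathrm H}_{kl}\triangleq2/(m_k+m_l)$.
Then $Q(\cdot\,;\bS,\GH)$ is a majorizer.
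\end{theorem}

The proof is in Appendix~\ref{a:harmonic}.

\begin{remark}
Convexity cannot be omitted here. Take $\psi(t)=\frac12\log(1+t^2)$,
$\bS=\bigl[\begin{smallmatrix}s&0\\0&0\end{smallmatrix}\bigr]$ and
$\X=\bigl[\begin{smallmatrix}0&s\\s&0\end{smallmatrix}\bigr]$.
Then $R_\psi(\X)=2\psi(s)$, whereas $Q(\X;\bS,\GH)\le\psi(s)+2$, which is smaller
for large $s$.
\end{remark}

\section{Discussion and conclusion}\label{s:dis}

The proof in \cite{LSNF} matches the $k$th singular value of $\X$ with the $k$th
singular value of $\bS$, and a rearrangement inequality is the cost of that matching.
Since \eqref{e:scalar} holds for every pair $(t,s)$, no matching is required. With
the weights $\pi_{jk}$ of Appendix~\ref{a:main}, the passage from scalars to matrices
is an identity: in the wide case,
\[
Q(\X;\bS,\GW)-R_\psi(\X)
=\sum_{j,k}\pi_{jk}\Bigl[\psi(s_k)+\tfrac12\omega(s_k)\bigl(\sigma_j(\X)^2-s_k^2\bigr)
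-\psi(\sigma_j(\X))\Bigr],
\]
and every term on the right is nonnegative.

The concavity argument reaches the same bound by passing to $\psi(\sqrt{\cdot})$,
proving that its trace is concave on positive semidefinite matrices, and
differentiating that trace, including at the boundary of the cone when $\bS$ is
rank deficient. These steps are absent here. No matrix function is differentiated
in order to obtain the bound, and repeated or zero singular values need no separate
treatment. Theorem~\ref{t:harmonic} shows that the averaging also applies to
two-sided weights, for which the earlier arguments are reported to fail \cite{KMS}.
We have not determined the best two-sided weights for general non-convex potentials.

\appendix

\section{Proof of Theorem~\ref{t:main}}\label{a:main}

Taking Hermitian transposes preserves singular values and exchanges the wide and tall
cases, so we assume $M\le N$. Let
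$\D(\bS)\triangleq\sum_k\dpsi(s_k)\,\vu_k\vv_k'$.

\paragraph{The inequality.}
Write an SVD of $\X$ as $\X=\sum_{j=1}^M x_j\vp_j\vq_j'$, and put
$\pi_{jk}\triangleq|\vp_j'\vu_k|^2$. Both $(\vp_j)$ and $(\vu_k)$ are orthonormal
bases of $\C^M$ and the $\vq_j$ are orthonormal, so Parseval's identity gives
\[
\sum_j\pi_{jk}=\sum_k\pi_{jk}=1,
\qquad
\sum_j\pi_{jk}\,x_j^2=\|\X'\vu_k\|^2 .
\]
Apply \eqref{e:scalar} with $t=x_j$ and $s=s_k$, multiply by $\pi_{jk}$, and sum:
\begin{equation}\label{e:average}
R_\psi(\X)=\sum_{j,k}\pi_{jk}\,\psi(x_j)
\le\sum_k\Bigl[\psi(s_k)+\tfrac12\,\omega(s_k)\bigl(\|\X'\vu_k\|^2-s_k^2\bigr)\Bigr].
\end{equation}
Since $\X'\vu_k=s_k\vv_k+\E'\vu_k$ and $s_k\omega(s_k)=\dpsi(s_k)$, expanding the
square turns this into
\begin{equation}\label{e:bound}
R_\psi(\X)\le R_\psi(\bS)+\rip{\D(\bS)}{\E}
+\frac12\sum_k\omega(s_k)\,\|\E'\vu_k\|^2 .
\end{equation}
Now $\|\E'\vu_k\|$ is the norm of row $k$ of $\U'\E\V$. The last sum is therefore
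the double sum in \eqref{e:Q} for $\GW$. It equals
$\fro{\bm\Lambda'\U'\E}^2=\fro{(\U\bm\Lambda\V)'\E}^2$, and it is at most
$\omega(0)\fro{\E}^2$, which is the double sum for $\GL$. This proves
\eqref{e:main} and \eqref{e:frob}, with $\D(\bS)$ in place of $\nabla R_\psi(\bS)$.

\paragraph{The gradient.}
Using \eqref{e:bound} once as written and once with $\X$ and $\bS$ exchanged, we get
\[
\rip{\D(\X)}{\E}-\tfrac12\omega(0)\fro{\E}^2
\;\le\;R_\psi(\X)-R_\psi(\bS)\;\le\;
\rip{\D(\bS)}{\E}+\tfrac12\omega(0)\fro{\E}^2 .
\]
The map $\D(\X)=\omega\bigl(\sqrt{\X\X'}\bigr)\X$ is continuous, since
$\omega(\sqrt{\cdot})$ is a uniform limit of polynomials on each interval $[0,b]$.
Both bounds are thus $\rip{\D(\bS)}{\E}+o(\fro{\E})$, which means that
$\nabla R_\psi(\bS)=\D(\bS)$. \qed

\section{Proof of Theorem~\ref{t:weighted}}\label{a:weighted}

By transposition we may assume $M\le N$. Keep the notation of Appendix~\ref{a:main},
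with $x_1\ge\dots\ge x_r$. The numbers $a_j\triangleq\psi(x_j)$ are nonincreasing
because $\omega\ge0$. We replace the equality in \eqref{e:average} by
\begin{equation}\label{e:fan}
\sum_k w_k a_k\le\sum_{j,k}w_k\,\pi_{jk}\,a_j ,
\end{equation}
which is a form of Fan's principle \cite{Fan}.

To prove \eqref{e:fan}, note that $\w$ is a nonnegative combination of the vectors
with entries $\mathbf 1_{k>K}$, $0\le K<r$, so it suffices to treat one such vector.
The numbers $\theta_j\triangleq\sum_{k>K}\pi_{jk}$ lie in $[0,1]$ and sum to $r-K$.
The right side of \eqref{e:fan} minus the left side therefore equals
\[
\sum_j(\theta_j-\mathbf 1_{j>K})\,(a_j-a_{K+1}),
\]
and each term is nonnegative.

Applying \eqref{e:scalar} to the right side of \eqref{e:fan} gives
\eqref{e:average} and then \eqref{e:bound}, with the $k$th term multiplied by $w_k$.
This is \eqref{e:weighted}, and $\omega(s_k)\le\omega(0)$ gives the second bound.
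The difference of the two sides of \eqref{e:weighted} is minimized at $\X=\bS$. If
$R_{\psi,\w}$ is differentiable there, the gradient of this difference vanishes, so
$\nabla R_{\psi,\w}(\bS)=\D_{\w}$. \qed

\section{Proof of Proposition~\ref{p:minimal}}\label{a:minimal}

(i) Taking $\E=\vu_k\vv_l'$ shows that $\G\le\GW$ entrywise. Let $\X=\bS\Z$ with $\Z$
unitary. Then $\|\X'\vu_k\|=s_k$ for every $k$, so the right side of
\eqref{e:average}, which is $Q(\X;\bS,\GW)$, equals $R_\psi(\bS)=R_\psi(\X)$.
Since $Q(\cdot\,;\bS,\G)$ is a majorizer,
\[
\sum_{k,l}\bigl(G_{kl}-G^{\mathrm W}_{kl}\bigr)\bigl|[\U'\E\V]_{kl}\bigr|^2\ge0 .
\]
Every term is nonpositive, so every term is zero. Given $k$ and $l$, choose $\Z$ with
$\Z'\vv_k=-\vv_l$. Then $[\U'\E\V]_{kl}=-s_k(1+\delta_{kl})\ne0$, and hence
$G_{kl}=G^{\mathrm W}_{kl}$.

(ii) Append zero rows to $\X$ and $\bS$ to make them square, and extend $\U$ by an
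identity block. This adds a constant to $R_\psi$ and appends zero rows to $\U'\E\V$.
The tall case of Theorem~\ref{t:main} then shows that the column weights
$\omega(s_l)$, with $s_l=0$ for $l>M$, also give a majorizer of the original problem.
A smallest majorizer would have $\G=\GW$ by (i), and its entries would be at most
these column weights. This gives $\omega(s_k)\le\omega(s_l)$ for all $k,l\le M$,
contrary to the hypothesis. \qed

\section{Proof of Theorem~\ref{t:harmonic}}\label{a:harmonic}

The $m_k$ are finite. Indeed, if $\omega(s)=0$ then $\dpsi$ vanishes on $[s,\infty)$,
and by convexity also on $[0,s]$, so $\psi$ is constant. Appending zero rows or
columns as in Appendix~\ref{a:minimal}, we may assume $M=N$. Put
$\Y\triangleq\U'\X\V$ and $c_k\triangleq\psi(s_k)-\frac12\omega(s_k)s_k^2$.
Since $G^{\mathrm H}_{kk}=\omega(s_k)$, expanding the diagonal terms of
\eqref{e:Q} gives
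\begin{equation}\label{e:QH}
Q(\X;\bS,\GH)=\sum_k c_k+\sum_{k,l}\frac{|Y_{kl}|^2}{m_k+m_l}.
\end{equation}

Write an SVD of $\Y$ as $\Y=\sum_j x_j\vp_j\vq_j'$, and let
$z_j\triangleq\dpsi(x_j)\ge0$ and $\Z\triangleq\sum_j z_j\vp_j\vq_j'$.
For $t\ge0$, convexity and \eqref{e:scalar} give
\[
\psi(x_j)+z_j(t-x_j)\le\psi(t)\le c_k+\frac{t^2}{2m_k}.
\]
Choosing $t=m_kz_j$, we obtain
\[
\psi(x_j)\le c_k+x_jz_j-\tfrac12m_kz_j^2 .
\]
Multiply by $\frac12\bigl(|[\vp_j]_k|^2+|[\vq_j]_k|^2\bigr)$ and sum over $j$ and $k$.
These weights sum to one over either index. Also
$\sum_jx_jz_j=\rip{\Y}{\Z}$, while $\sum_jz_j^2|[\vp_j]_k|^2$ and
$\sum_jz_j^2|[\vq_j]_k|^2$ are the squared norms of row $k$ and column $k$ of $\Z$.
Therefore
\[
R_\psi(\X)\le\sum_kc_k
+\sum_{k,l}\Bigl[\operatorname{Re}\bigl(Y_{kl}\overline{Z_{kl}}\bigr)
-\tfrac14(m_k+m_l)\,|Z_{kl}|^2\Bigr].
\]
By completing the square, each bracket is at most $|Y_{kl}|^2/(m_k+m_l)$. Comparison
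with \eqref{e:QH} finishes the proof. \qed

\end{document}
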